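# Distributional Robustness of the Optimal Value Characterizes Learning from $d^{o(1)}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a learning problem with bounded cost whose decisions, or whose data points, can be described with $d$ bits. Its optimizer's curse is the largest expected drop of the optimal value when a distribution is replaced by an empirical distribution drawn from it. This robustness measure involves only optimal values, and it can be small while empirical risk minimization overfits. We prove that it nevertheless bounds the regret of the Bayesian method, for every prior, at sample sizes far below $d$. If the curse vanishes at a rate independent of $d$, then $d^{o(1)}$ samples suffice to learn at any fixed accuracy, with no convexity or uniform convergence assumption. Consequently, three tasks are possible with $d^{o(1)}$ samples for exactly the same problems: learning, estimating the optimal value, and constructing a valid and tight ambiguity set. The bound is optimal. It cannot be replaced by $O(1)$, by a power of $\log d$, or by any other fixed subpolynomial function.

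## I. Introduction

### A. Background

In the general setting of learning [1], one observes independent samples $\xi_1,\dots,\xi_n$ from an unknown distribution $P_0$ on $\Xi$ and seeks a decision $x\in\mathcal X$ with small risk $\mathbb E_{P_0}h(x,\xi)$. We assume $0\le h\le1$. The benchmark is the **optimal value functional**

$$T(P):=\inf_{x\in\mathcal X}\mathbb E_P\,h(x,\xi).$$

Wang and Wang [2] proposed distributional robustness as the common reason why Bayesian methods, distributionally robust optimization (DRO), and regularization generalize. One of their notions is *robustness in objective*: the value $T(P)$ should change little when $P$ is perturbed [2, Def. 9]. This paper determines how much generalization follows from robustness of this kind alone.

### B. Problem Statement

The perturbation that a learner faces is sampling. Let $\hat P_m$ be the empirical distribution of $m$ independent draws from $P$. The corresponding robustness measure is the worst-case **optimizer's curse** [3], [4],

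$$\gamma_m:=\sup_P\big[T(P)-\mathbb E\,T(\hat P_m)\big].$$

The **minimax excess risk** is

$$\mathcal E_n:=\inf_{\hat x}\sup_{P_0}\Big[\mathbb E\,\mathbb E_{P_0}h(\hat x,\xi)-T(P_0)\Big],$$

where $\hat x$ ranges over randomized rules that use $n$ samples.

Except in Corollary 2 and Example 1, the sets $\mathcal X$ and $\Xi$ are finite. A problem has **dimension at most $d$** if

$$\min\{\log|\mathcal X|,\ \log|\Xi|\}\le d .$$

Thus $d$ may count either parameters or features. Our question is whether a small curse implies a small excess risk in the overparameterized regime $n\ll d$.

### C. Literature Review

Vapnik's key theorem equates one-sided uniform convergence with convergence of the minimal empirical risk on a whole family of subclasses [1]. Learning is possible without uniform convergence, however. In stochastic convex optimization, empirical risk minimization (ERM) can require $\Omega(d)$ samples although other rules are dimension-free [5], [6], [7]. Shalev-Shwartz et al. [5] characterize learnability by the existence of a stable, approximately minimizing rule. They also show that learnability forces $\gamma_m\to0$.

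The bound of [2, Thm. 6] requires an ambiguity set that contains $P_0$. Small Wasserstein balls generally achieve this only with exponentially many samples [8]. Guarantees for smaller radii rely on the complexity of the loss class [9]. The usual information-theoretic bounds for Bayes rules [10] become small once $n$ exceeds the information that the sample carries about the unknown parameter.

The comparison between evaluating a problem and learning it goes back to [11]. Estimating the optimal risk can be easier than learning by a logarithmic factor [12], and by a polynomial factor under distributional assumptions [13]. For many Boolean classes the two tasks are nearly equally hard [14]. Computational equivalences between learning and refutation are known for classification [15], [16].

### D. Research Gaps and Motivations

These results do not give a converse to the implication in [5] for general costs. The difficulty is that $\gamma_m$ says nothing about minimizers. Adding a decision that is pointwise almost dominated by an existing one barely changes $T$, yet it can make ERM fail. Counting arguments then stop at sample sizes of order $d$.

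### E. Contributions

1. For every integer $J\ge2$, we show that $(3Jm/\epsilon)^{4J}d^{2/J}$ samples give excess risk at most $2J^{2J}(\gamma_m+\epsilon)$. A Bayesian method attains this bound (Theorem 1 and Corollaries 1–2).
2. We deduce that robustness in objective characterizes learnability from $d^{o(1)}$ samples (Theorem 2).
3. We show that $d^{o(1)}$ is the best possible conclusion from a dimension-free curse (Theorem 3 and Corollary 3).

### F. Notations, Preliminaries, and Organization

| Notation | Description |
|---|---|
| $\mathbb Q$ | prior on data distributions |
| $P$ and $\xi_1,\xi_2,\dots$ | under a prior: $P\sim\mathbb Q$, and samples that are i.i.d. from $P$ given $P$ |
| $\xi_{\le t}$ | $(\xi_1,\dots,\xi_t)$ |
| $\mathcal L(\xi\mid V)$ | conditional distribution of $\xi$ given $V$ |
| $I(\mathbb Q)$ | mutual information $I(P;\xi_1)$ |
| $R(\mathbb Q)$ | $\min\{I(\mathbb Q),\log\lvert\mathcal X\rvert\}$ |

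Logarithms are natural unless marked otherwise. The functional $T$ is concave and $1$-Lipschitz in total variation. Besides the chain rule and data processing [17], we use two standard facts.

First, if $U_1,\dots,U_n$ are conditionally independent given $(W,V)$, then

$$I(U_1,\dots,U_n;W\mid V)\le\sum_{j=1}^n I(U_j;W\mid V).\tag{1}$$

Second, put $\iota=I(W;\xi\mid V)$. Pinsker's and Jensen's inequalities give, for every $\epsilon>0$,

$$\mathbb E\,T(\mathcal L(\xi\mid V))-\mathbb E\,T(\mathcal L(\xi\mid W,V))\le\sqrt{\iota/2}\le\frac\epsilon2+\frac{\iota}{4\epsilon}.\tag{2}$$

Section II states the results and Section III discusses them. The proofs are in the appendices.

## II. Main Results

Subsection II-A gives the main bound and II-B explains its mechanism. Subsection II-C derives the characterization and II-D shows that it is optimal. Comparisons and examples follow.

### A. Distributional Robustness and Bayesian Methods

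The Bayesian method minimizes the risk under the posterior mean distribution $\mathcal L(\xi_{n+1}\mid\xi_{\le n})$; compare [2, Thm. 3]. Its excess risk averaged over the prior, or **regret**, is

$$\operatorname{Reg}_n(\mathbb Q)=\mathbb E\,T\big(\mathcal L(\xi_{n+1}\mid\xi_{\le n})\big)-\mathbb E\,T(P).$$

By concavity, the regret is nonincreasing in $n$.

**Theorem 1 (Regret Through Robustness in Objective).** *Let $J\ge2$ and $m\ge1$ be integers, and let $0<\epsilon\le1\le R$. If*

$$n\ge(3Jm/\epsilon)^{4J}R^{2/J},\tag{3}$$

*then every prior with $R(\mathbb Q)\le R$ satisfies*

$$\operatorname{Reg}_n(\mathbb Q)\le2J^{2J}(\gamma_m+\epsilon).\tag{4}$$

*Proof.* See Appendix C, which iterates Lemmas 1 and 2 below. □

**Corollary 1 (Distribution-Free Bound).** *Assume (3). If the dimension is at most $R$, then*

$$\mathcal E_n\le2J^{2J}(\gamma_m+\epsilon).$$

*In any dimension, and for any prior estimate $\hat P$, the same excess risk is attainable uniformly over $\{P_0:\operatorname{KL}(P_0\|\hat P)\le R\}$. In both cases it is attained by a Bayesian method with randomized tie-breaking.*

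**Corollary 2 (Continuous Problems).** *Suppose that either $\mathcal X$ or $\Xi$ lies in the unit ball of a $d$-dimensional normed space, and that $h$ is $K$-Lipschitz in that argument and measurable in $\xi$. If (3) holds with $R=\max\{1,d\log(1+2K/\epsilon)\}$, then*

$$\mathcal E_n\le2J^{2J}(\gamma_m+4\epsilon).$$

*Proofs.* See Appendix C. □

### B. Creating and Removing Hints

The proof gives the Bayesian learner side information and then takes it away.

**Definition 1 (Hint).** Let $W$ be a finite-valued random variable defined jointly with the samples. The pair $(W,t)$ is a *hint with reserve $q$* if $\xi_{t+1},\dots,\xi_{t+q+1}$ are exchangeable given $(W,\xi_{\le t})$. Its *value* and *leakage* are

$$\tau(W,t):=\mathbb E\,T\big(\mathcal L(\xi_{t+1}\mid W,\xi_{\le t})\big),\qquad \iota(W,t):=I(W;\xi_{t+1}\mid\xi_{\le t}).$$

We write $\varnothing$ for a constant $W$, so that $\operatorname{Reg}_n(\mathbb Q)=\tau(\varnothing,n)-\mathbb E\,T(P)$. For $t\le t'\le t+q$, the pair $(W,t')$ is a hint with reserve $q-(t'-t)$. Exchangeability and concavity give

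$$\tau(W,t')\le\tau(W,t).\tag{5}$$

**Lemma 1 (Creating a Hint).** *Let $m,r\ge1$, $s\ge rm$, and $q\ge0$ be integers. Every prior admits a hint $(W,t)$ with reserve $q$ such that $t+q\le r(q+s)$ and*

$$\tau(W,t)\le\mathbb E\,T(P)+2\gamma_m+\frac m{2r},\qquad \iota(W,t)\le\frac{3rm\,R(\mathbb Q)}s.$$

*Proof.* See Appendix A. The hint is part of an array of synthetic data in which any choice of one entry per row is distributed exactly as a real sample. □

This is the only place where robustness is used. For the next lemma, let $\mathsf H(n,\alpha,B)$ denote the statement

$$\operatorname{Reg}_n(\mathbb Q')\le\alpha+I(\mathbb Q')/B\quad\text{for every prior }\mathbb Q'.$$

**Lemma 2 (Removing a Hint).** *Assume $\mathsf H(n,\alpha,B)$ with $n\ge1$. Let $\lambda\ge6$ and $k\ge0$ be integers with $B\le\epsilon\lambda^k$. Then every hint $(W,t)$ with reserve $q=k\lambda n$ satisfies*

$$\tau(\varnothing,t+q)\le\tau(W,t)+k\alpha+\frac\epsilon2+\frac{2\,\iota(W,t)}B.$$

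*Proof.* See Appendix B. The hint is repeatedly replaced by $n$ synthetic samples drawn from its own predictive distribution. □

**Remark 1.** Together, the lemmas multiply the sample size by roughly $\lambda$, while they multiply the tolerated information $B$ by the entire current sample size. After $J$ steps, the sample size is about $\lambda^J$ and $B$ is about $\lambda^{J^2/2}$. This is the source of the exponent $2/J$.

### C. A Characterization of Learnability

Consider a family of problems indexed by $d$, the $d$-th having dimension at most $d$. A task is **subpolynomial** for the family if, for each fixed $\delta\in(0,1)$, it can be accomplished with $n=d^{o(1)}$ samples.

**Theorem 2 (Characterization).** *If one of the following tasks is subpolynomial, then all four are.*

1. *Learning: achieve $\mathcal E_n\le\delta$.*
2. *Tight DRO: construct a nonempty data-dependent ambiguity set $\mathcal C$ such that, for every $P_0$,*
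$$\Pr(P_0\in\mathcal C)\ge1-\delta,\qquad \mathbb E\min_x\sup_{P\in\mathcal C}\mathbb E_Ph(x,\xi)\le T(P_0)+\delta.$$
3. *Evaluation: construct an estimator $\hat T$ with $\mathbb E|\hat T-T(P_0)|\le\delta$ for every $P_0$.*
4. *Robustness in objective: achieve $\gamma_n\le\delta$.*

*Proof.* See Appendix D. The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ are elementary. The new one is $4\Rightarrow1$. □

**Remark 2.** Suppose $\gamma_m\le Am^{-a}$, with $A,a>0$ independent of $d$. In Corollary 1, take $\epsilon=\delta/(4J^{2J})$ and $m=\lceil(A/\epsilon)^{1/a}\rceil$. For fixed $\delta$, the required sample size satisfies $\log n=O(J^2\log J)+(2/J)\log d$. Choosing $J$ of order $(\log d/\log\log d)^{1/3}$ shows that

$$n=\exp\!\big(O((\log d)^{2/3}(\log\log d)^{1/3})\big)$$

samples suffice.

### D. Optimality

**Theorem 3 (Robust Problems That Are Hard to Learn).** *For all integers $L\ge2$ and $N\ge1$, there is a problem with $\log|\mathcal X|,\ \log|\Xi|\le(5N)^{2^{L-1}}$ such that, for all $m$ and $n$,*

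$$\gamma_m\le\frac1L+6m^{-1/4},\qquad \mathcal E_n\ge\frac12\Big(1-\frac nN\Big).$$

**Corollary 3.** *For every function $\psi(d)=d^{o(1)}$, there is a family of problems such that $\sup_d\gamma_m\to0$ as $m\to\infty$, while $\mathcal E_n\ge1/4$ for all large $d$ and all $n\le\psi(d)$.*

*Proofs.* See Appendix E. □

In particular, Theorem 2 becomes false if "subpolynomial" is replaced by "bounded" or "polylogarithmic".

### E. Comparisons With Existing Literature

The closest technique is the *pinning*, or correlation rounding, lemma [18], [19]. It shows that after conditioning on a number of samples of order $\log|\Xi|$, the next few samples are nearly independent.

That conclusion is false at smaller sample sizes. For example, let $P$ be uniform on a random maximal isotropic subspace of the symplectic space $\mathbb F_2^{2d}$. Two further samples are always orthogonal. After $d/2$ observations, two independent draws from the posterior mean are still orthogonal with probability only about $1/2$. Theorem 1 holds although such correlations remain.

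Several ingredients have earlier sources.

- Choosing a time with small leakage is the averaging step of the pinning lemma.
- Conditionally independent copies appear in the copy lemma [20] and in work on Sidorenko's conjecture [21]. The array in Lemma 1 also resembles Holmsen's derivation of the fractional Helly theorem from the colorful one [22].
- Theorem 3 is inspired by the square-free complexes that separate Natarajan dimension from learnability [23]. We use an approximate substitute with polynomial description length, whose tags resemble the check vectors of verifiable secret sharing [24].
- The curse estimate in Theorem 3 combines the common-neighborhood argument of [22], [25] with Kleitman–Winston fingerprints [26].

### F. Concrete Examples

**Example 1 (Convex Costs).** Let $h$ be convex and $1$-Lipschitz in $x$ on a Euclidean ball of diameter $1$. At a population minimizer $x_0$, choose subgradients $g_\xi$ whose mean satisfies the first-order optimality condition. Then

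$$T(\hat P_m)\ge\mathbb E_{\hat P_m}h(x_0,\xi)-\|\mathbb E_{\hat P_m}g-\mathbb E_Pg\|,$$

so $\gamma_m\le m^{-1/2}$. ERM can still need $\Omega(d)$ samples [6]. Dimension-free learners are already known here. The example shows that our hypothesis is much weaker than uniform convergence.

**Example 2 (Compatible Requests).** Let $\Xi$ be the vertex set of a graph with no induced $4$-cycle. A decision is a clique $x$, and $h(x,\xi)=\mathbf 1\{\xi\notin x\}$. Lemma 3 in Appendix E gives $\gamma_m\le6m^{-1/4}$. By Remark 2, a nearly heaviest clique can be learned from $(\log|\Xi|)^{o(1)}$ samples.

**Example 3 (Dirichlet Priors Do Not Suffice).** A Dirichlet-process prior leads to minimizing the risk under $\beta\hat P+(1-\beta)\hat P_n$. This is the rule that [2] identifies with regularization. It cannot replace the Bayesian method of Corollary 1.

Let $N\ge4$ be even and let $\xi=(b,i,y)\in[N]^2\times\{0,1\}$. Put $h=(h_1+h_2)/2$, with a separate decision for each part.

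- For $h_1$, choose $b'\in[N]$ together with either a safe option or a set $A\subset[N]$ of size $N/2$. The cost is $1$ if $b\ne b'$. Otherwise it is $1/N$ for the safe option and $\mathbf 1\{i\notin A\}$ for a set.
- For $h_2$, predict $y$ under the zero–one cost, or abstain at cost $1/5$.

The optimal value of the first part exceeds $1-\max_bP(b)$ by an amount in $[0,1/N]$, and the second part has three decisions. Hence $\gamma_m\le1/N+m^{-1/2}$.

Fix any $\beta$, any $\hat P$, and any $n\le N/2$. If $\beta\ge1/2$, let $P_0$ always produce a label whose $\hat P$-probability is at most $1/2$. Predicting that label has mixed cost at least $1/4$, so the rule does not predict it. The excess risk is at least $1/10$.

If $\beta<1/2$, choose $b$ with $\hat P(b)\le1/N$, and let $P_0$ fix this $b$ and draw $i$ uniformly. A set containing the sample has mixed cost at most $\beta$. The safe option and every $b'\ne b$ cost more than $\beta$. The rule therefore selects a set, and its excess risk is at least $1/8$.

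Thus every Dirichlet rule needs a number of samples exponential in the dimension $\log(2N^2)$.

## III. Discussions and Conclusions

Robustness of the optimal value is necessary and sufficient for learning from $d^{o(1)}$ samples. At this scale, the thesis of [2] holds in both directions for every bounded cost. It is realized by general Bayesian methods, but not by ERM or by Dirichlet-process priors.

Three limitations remain.

1. The learner in Corollary 1 uses a least favorable prior. We make no claim about its computational cost.
2. To reach excess risk $C(\gamma_m+\epsilon)$ for large $C$, an exponent of $d$ of order $\log\log C/\log C$ suffices. Theorem 3 shows only that an exponent $2^{-O(C)}$ is necessary. The exact trade-off is open.
3. Because of the factor $m^{4J}$ in (3), we do not determine the sample complexity when the curse itself needs a fixed power of $d$ to vanish.

## Appendix A. Proof of Lemma 1

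Suppose first that $R(\mathbb Q)=\log|\mathcal X|$. Let $W$ be the first optimal decision for $P$ in a fixed order. The samples are exchangeable given $W$, and

$$\tau(W,0)\le\mathbb E\,h(W,\xi_1)=\mathbb E\,T(P).$$

By the chain rule, $\sum_{t<s}\iota(W,t)\le\log|\mathcal X|$. Some $t<s$ therefore has $\iota(W,t)\le R(\mathbb Q)/s$, and (5) completes this case.

Now suppose that $R(\mathbb Q)=I(\mathbb Q)$, and write $\kappa=I(\mathbb Q)$.

*Step 1: The array.* We construct times $t_0>t_1>\dots>t_r$ and rows $Y_i=(Y_{i,1},\dots,Y_{i,m})\in\Xi^m$. Put $W_i=(Y_1,\dots,Y_i)$ and $H_i=I(W_i;\xi_{\le t_i})$. We maintain three properties.

- **(i)** We have $t_i\ge(r-i)(q+s)$, and $\xi_1,\dots,\xi_{t_i}$ are exchangeable given $W_i$.
- **(ii)** For all $j_1,\dots,j_i\in[m]$, the tuple $(Y_{1,j_1},\dots,Y_{i,j_i},\xi_{\le t_i})$ is distributed as $\xi_{\le i+t_i}$.
- **(iii)** We have $H_i\le im\kappa(1+m/s)^i$.

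They hold for $t_0=r(q+s)$ and $W_0=\varnothing$.

Assume them for some $i<r$. Since $\sum_{t<t_i}\iota(W_i,t)=H_i$, we can choose

$$t=t_{i+1}\in\{t_i-q-s,\dots,t_i-q-1\}\quad\text{with}\quad\iota(W_i,t)\le H_i/s.\tag{6}$$

Draw the entries of $Y_{i+1}$ independently from

$$P_i:=\mathcal L(\xi_{t+1}\mid W_i,\xi_{\le t}),$$

using fresh randomness.

By (i), $P_i$ is a symmetric function of $\xi_1,\dots,\xi_t$. Hence (i) is preserved.

For every $j$, the triple $(W_i,\xi_{\le t},Y_{i+1,j})$ has the distribution of $(W_i,\xi_{\le t},\xi_{t+1})$. Since $t+1\le t_i$ and real samples are exchangeable, (ii) is preserved.

For (iii), use the chain rule and (1):

$$\begin{aligned}
H_{i+1}&\le H_i+I(Y_{i+1};\xi_{\le t}\mid W_i)\\
&\le H_i+m\,I(\xi_{t+1};\xi_{\le t}\mid W_i)\\
&\le H_i+m\big[I(\xi_{t+1};\xi_{\le t})+\iota(W_i,t)\big]\\
&\le(1+m/s)H_i+m\kappa.
\end{aligned}$$

The last line uses (6) and data processing through $P$. This proves (iii).

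Since $s\ge rm$, property (iii) gives $H_i\le3rm\kappa$. Thus, for each $i<r$, the pair $(W_i,t_{i+1})$ is a hint with reserve $q$ and leakage at most $3rm\kappa/s$. Moreover, $t_{i+1}+q\le r(q+s)$. It remains to find one such hint with small value.

*Step 2: The value of the array.* Let $\bar P$ be the empirical distribution of all $rm$ entries. It is the average of the empirical distributions of the rows. Concavity, followed by the definition of $\gamma_m$ at each $P_i$, gives

$$\mathbb E\,T(\bar P)\ge\frac1r\sum_{i=0}^{r-1}\tau(W_i,t_{i+1})-\gamma_m.\tag{7}$$

Next draw $m$ cells of the array independently and uniformly. Given the array, their entries are an i.i.d. sample from $\bar P$. Call a draw a *repeat* if its row has been drawn earlier. The expected number of repeats is at most $m^2/(2r)$.

Condition on the cells, and suppose that $\ell$ draws are not repeats. By (ii), their entries are distributed as $\xi_{\le\ell}$. Their minimal total cost has expectation

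$$\mathbb E\min_x\sum_{j\le\ell}h(x,\xi_j)\le\ell\,\mathbb E\,T(P).$$

Each repeat adds at most $1$ to the minimal total cost. The definition of $\gamma_m$ at $\bar P$ now gives

$$\mathbb E\,T(\bar P)\le\mathbb E\,T(P)+\frac m{2r}+\gamma_m.\tag{8}$$

By (7) and (8), some $i<r$ satisfies $\tau(W_i,t_{i+1})\le\mathbb E\,T(P)+2\gamma_m+m/(2r)$. □

## Appendix B. Proof of Lemma 2

We first describe one round. Let $(W,t)$ be a hint with reserve at least $\lambda n$, and put

$$P_W=\mathcal L(\xi_{t+1}\mid W,\xi_{\le t}).$$

Draw $U=(U_1,\dots,U_n)$ i.i.d. from $P_W$, using fresh randomness. Given $(W,\xi_{\le t})$, the variable $U$ is independent of the later samples. Consequently, $(U,t)$ is a hint with the same reserve, and

$$\mathcal L(\xi_{t+1}\mid U,\xi_{\le t})=\mathbb E[P_W\mid U,\xi_{\le t}].\tag{9}$$

Condition on $\xi_{\le t}=z$, and let $\mathbb Q_z$ be the conditional distribution of $P_W$. Then $U$ is a sample of size $n$ under the prior $\mathbb Q_z$, and (9) is its posterior mean. Also,

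$$I(\mathbb Q_z)=I(W;\xi_{t+1}\mid\xi_{\le t}=z).$$

Apply $\mathsf H(n,\alpha,B)$ to each $\mathbb Q_z$ and average over $z$. This yields

$$\tau(U,t)\le\tau(W,t)+\alpha+\iota(W,t)/B.$$

The chain rule, data processing, and (1) give

$$\sum_{t'=t}^{t+\lambda n-1}\iota(U,t')
=I(U;\xi_{t+1},\dots,\xi_{t+\lambda n}\mid\xi_{\le t})
\le I(U;W\mid\xi_{\le t})
\le n\,\iota(W,t).$$

Choose a time $t'$ at which the summand is smallest. By (5), the hint $(U,t')$ satisfies

$$\tau(U,t')\le\tau(W,t)+\alpha+\frac{\iota(W,t)}B,\qquad \iota(U,t')\le\frac{\iota(W,t)}\lambda.$$

The round uses at most $\lambda n$ of the reserve.

Now start from the hint in the lemma, write $\iota_0=\iota(W,t)$, and perform $k$ rounds. The final hint has time at most $t+q$ and leakage at most $\iota_0\lambda^{-k}$. Remove it by (2), and then apply (5) to $\varnothing$:

$$\tau(\varnothing,t+q)\le\tau(W,t)+k\alpha+\frac{\iota_0}B\sum_{j\ge0}\lambda^{-j}+\frac\epsilon2+\frac{\iota_0}{4\epsilon\lambda^k}.$$

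Since $\lambda\ge6$ and $B\le\epsilon\lambda^k$, the terms containing $\iota_0$ sum to at most $2\iota_0/B$. □

## Appendix C. Proofs of Theorem 1 and Corollaries 1–2

**Theorem 1.** Set

$$r=\lceil m/\epsilon\rceil,\qquad k=J(J-1)/2,\qquad\lambda=\big\lceil6rm\,R^{2/(J(J+1))}\big\rceil.$$

Assume $\mathsf H(n,\alpha,B)$ with $n\ge1$ and $B\le\epsilon\lambda^k$. Apply Lemma 1 with $s=\lambda n$ and $q=k\lambda n$, and then apply Lemma 2. Since $m/(2r)\le\epsilon/2$ and $\lambda\ge6rm$, every prior satisfies

$$\operatorname{Reg}_{r(k+1)\lambda n}(\mathbb Q)\le k\alpha+2\gamma_m+\epsilon+\frac{R(\mathbb Q)}{nB}.\tag{10}$$

For $0\le j\le J$, define

$$n_j=\lambda\big(r(k+1)\lambda\big)^j,\qquad \alpha_j=(k+1)^j(2\gamma_m+\epsilon),\qquad B_j=\epsilon\lambda^{j(j+1)/2}.$$

Inequality (2) with $W=P$ gives $\operatorname{Reg}_0(\mathbb Q)\le\epsilon+I(\mathbb Q)/\epsilon$. Hence $\mathsf H(n_0,\alpha_0,B_0)$ holds.

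For $j<J$ we have $B_j\le\epsilon\lambda^k$ and $n_jB_j\ge B_{j+1}$. By (10), the statement $\mathsf H(n_j,\alpha_j,B_j)$ implies

$$\operatorname{Reg}_{n_{j+1}}(\mathbb Q)\le\alpha_{j+1}+R(\mathbb Q)/B_{j+1}\quad\text{for every }\mathbb Q.$$

Since $R(\mathbb Q)\le I(\mathbb Q)$, this implies $\mathsf H(n_{j+1},\alpha_{j+1},B_{j+1})$. By induction, the last display holds with $j+1=J$.

We have $\lambda\ge\epsilon^{-1}R^{2/(J(J+1))}$ and $J(J+1)/2\ge2$, so $R/B_J\le\epsilon$. Also, $k+1\le J^2$. This proves (4) at sample size $n_J$.

Finally, $r\le2m/\epsilon$ and $\lambda\le7rmR^{2/(J(J+1))}$, so

$$n_J\le\Big(\frac{14m^2}\epsilon\Big)^{J+1}\Big(\frac{2mJ^2}\epsilon\Big)^JR^{2/J}\le\Big(\frac{3Jm}\epsilon\Big)^{4J}R^{2/J}.$$

Monotonicity of the regret completes the proof. □

**Corollary 1.** Let $\mathcal P$ be the simplex in the first case and the KL ball in the second. Both sets are compact. Every prior on $\mathcal P$ has $R(\mathbb Q)\le R$, because $I(\mathbb Q)\le\log|\Xi|$ and $I(\mathbb Q)\le\mathbb E\operatorname{KL}(P\|\hat P)$.

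Randomized rules form a compact convex set, and so do priors on $\mathcal P$. The average excess risk is continuous and affine in each argument. Such a function has a saddle point by the minimax theorem [27]. The saddle-point rule is Bayes for the saddle-point prior, and its worst-case excess risk equals the regret of that prior. Apply Theorem 1. □

**Corollary 2.** The set in question has an $(\epsilon/K)$-net, contained in it, of size at most $(1+2K/\epsilon)^d$.

Suppose the set is $\mathcal X$. Restrict decisions to the net, and round costs upward to multiples of $\epsilon$, capped at $1$. Identify data points that have the same vector of rounded costs. The resulting problem is finite, and its optimal value lies between $T$ and $T+2\epsilon$. Its curse is therefore at most $\gamma_m+2\epsilon$. Returning to the original problem adds at most $2\epsilon$ to the excess risk.

Suppose the set is $\Xi$. Restrict data to the net, and choose a finite set of decisions that approximates every cost vector on the net within $\epsilon$. This finite problem has curse at most $\gamma_m+\epsilon$. Move each observation to a nearest net point, which changes every risk by at most $\epsilon$. Returning to the original problem adds at most $3\epsilon$ to the excess risk.

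In both cases Corollary 1 gives the stated bound. □

## Appendix D. Proof of Theorem 2

$1\Rightarrow2$. Learn $\hat x$ with excess risk at most $\delta/2$. Let $\hat v$ be its average cost on $\lceil2\delta^{-2}\log(1/\delta)\rceil$ further samples, and put

$$\mathcal C=\{P:\mathbb E_Ph(\hat x,\xi)\le\hat v+\delta/2\}.$$

This set contains the empirical distribution of the further samples, so it is nonempty. By Hoeffding's inequality it contains $P_0$ with probability at least $1-\delta$. Its min–max value is at most $\hat v+\delta/2$, whose mean is at most $T(P_0)+\delta$.

$2\Rightarrow3$. Let $\hat T\in[0,1]$ be the min–max value. It is at least $T(P_0)$ whenever $P_0\in\mathcal C$. Hence

$$\mathbb E|\hat T-T(P_0)|=\mathbb E[\hat T-T(P_0)]+2\,\mathbb E[T(P_0)-\hat T]_+\le3\delta.$$

$3\Rightarrow4$. Clip the estimator to $[0,1]$, and apply it to $n$ draws from $\hat P_m$. Its mean is within $\delta$ of $\mathbb E\,T(\hat P_m)$. If no index is drawn twice, the draws are i.i.d. from $P$. Its mean is therefore also within $\delta+n^2/(2m)$ of $T(P)$. Taking $m=\lceil n^2/\delta\rceil$ gives $\gamma_m\le3\delta$.

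$4\Rightarrow1$. Fix $J$ and put $\epsilon=\delta/(4J^{2J})$. By assumption, $\gamma_m\le\epsilon$ for some $m=d^{o(1)}$. Corollary 1 shows that the least $n$ with $\mathcal E_n\le\delta$ is at most $d^{2/J+o(1)}$. Since $J$ is arbitrary, this least $n$ is $d^{o(1)}$. □

## Appendix E. Proofs of Theorem 3 and Corollary 3

Graphs in this appendix have a loop at every vertex. For a graph $G$ on $\Xi$, let $\omega_G(P)$ be the largest $P$-mass of a clique.

**Lemma 3.** *Let $G$ and $G'$ be graphs on $\Xi$ with the following property: whenever $u$ and $u'$ are both $G'$-adjacent to both $v$ and $v'$, at least one of $uu'$ and $vv'$ is an edge of $G$. Then, for every $P$,*

$$\mathbb E\,\omega_{G'}(\hat P_m)\le\omega_G(P)+6m^{-1/4}.$$

*Proof.* Put $\rho=\lceil m^{1/4}\rceil$. For $F\subset\Xi$, let $\Gamma(F)$ be its common $G'$-neighborhood, and set

$$A(F)=\big\{w\in\Gamma(F):P(\Gamma(F)\setminus\Gamma(\{w\}))\le1/\rho\big\}.$$

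We claim that $P(A(F))\le\omega_G(P)+2/\rho$. This is clear if $A(F)$ is a $G$-clique. Otherwise choose $u,u'\in A(F)$ that are not $G$-adjacent. By hypothesis, $\Gamma(\{u,u'\})$ is a $G$-clique. Its mass is at least $P(\Gamma(F))-2/\rho$, which proves the claim.

Let $C$ be a $G'$-clique of sample points. Starting from $F=\emptyset$, add a point of $C\setminus A(F)$ to $F$ as long as one exists. We always have $C\subset\Gamma(F)$, so each step lowers $P(\Gamma(F))$ by more than $1/\rho$. Thus $C\subset A(F)$ for a set $F$ of fewer than $\rho$ sample points.

There are at most $(m+1)^\rho$ choices for the indices of $F$. For each choice, the remaining samples are independent of $A(F)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\mathbb E\,\omega_{G'}(\hat P_m)\le\omega_G(P)+\frac2\rho+\frac\rho m+\sqrt{\frac{\rho\log(m+1)}{2m}}.$$

Each of the last three terms is at most $2m^{-1/4}$, because $\rho\le2m^{1/4}$ and $\log(m+1)\le4m^{1/4}$. □

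**Proof of Theorem 3.** A *system of length $s$* is a finite set $V$ whose elements $v$ carry strings $(v_p)_{p\le s}\in\{0,1,*\}^s$. Let $D(v)=\{p:v_p\ne*\}$. Two elements $u,v$ are *compatible* if they agree on $D(u)\cap D(v)$. A set is pairwise compatible exactly when its strings have a common completion in $\{0,1\}^s$. Arithmetic on bits is modulo $2$.

*Step 1: Lifting a system.* An element of the lift $V'$ consists of an element $v\in V$ together with tag bits

$$f_{pq}\quad(p\in D(v),\ q\in[s]),\qquad g_{pq}\quad(p\in[s],\ q\in D(v)).$$

We require $f_{pq}+g_{pq}=v_pv_q$ whenever $p,q\in D(v)$.

Its string consists of the string of $v$, followed by one coordinate for each $(p,q,a,c)\in[s]^2\times\{0,1\}^2$. This coordinate equals

- $0$, if $v_p=a$ and $f_{pq}=c$;
- $1$, if $q\in D(v)$ and $g_{pq}\ne c+av_q$;
- $*$, otherwise.

The first two cases exclude each other by the requirement on the tags. The lift has length $s+4s^2$.

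Consider lifted elements over $u$ and $v$, and mark their tags by superscripts. They are compatible exactly when $u$ and $v$ are compatible and

$$f^u_{pq}+g^v_{pq}=u_pv_q\qquad(p\in D(u),\ q\in D(v))\tag{11}$$

holds, together with the same condition with the two elements exchanged.

Suppose that lifted elements over $u$ and $u'$ are both compatible with lifted elements over $v$ and $v'$. Assume that $u,u'$ conflict at coordinate $p$ and that $v,v'$ conflict at coordinate $q$. Adding the four instances of (11) gives

$$0=(u_p+u'_p)(v_q+v'_q)=1,$$

a contradiction. So $u,u'$ are compatible or $v,v'$ are compatible.

*Step 2: The problem.* Let $V_0$ consist of the $2N$ strings of length $N$ with exactly one specified coordinate. Let $V_{l+1}$ be the lift of $V_l$, and let $s_l$ be the length of $V_l$. Since $s_{l+1}=s_l+4s_l^2$ and a lift adds at most $2s_l^2$ tags, induction gives

$$5s_l\le(5N)^{2^l},\qquad\log_2|V_l|\le s_l.$$

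Put

$$\Xi=V_{L-1},\qquad\mathcal X=\prod_{l=0}^{L-1}\{0,1\}^{s_l}.$$

Both have logarithmic size at most $2s_{L-1}\le(5N)^{2^{L-1}}$.

Each $\xi\in\Xi$ has a projection $\xi^{(l)}\in V_l$. For $x=(x^{(0)},\dots,x^{(L-1)})$, define

$$h(x,\xi)=\frac1L\,\#\{l:x^{(l)}\text{ is not a completion of }\xi^{(l)}\}.$$

*Step 3: The curse.* Let $G_l$ join two points of $\Xi$ when their projections to $V_l$ are compatible. Then

$$T(P)=1-\frac1L\sum_{l=0}^{L-1}\omega_{G_l}(P).$$

By Step 1 and Lemma 3,

$$\mathbb E\,\omega_{G_{l+1}}(\hat P_m)\le\omega_{G_l}(P)+6m^{-1/4}\qquad(0\le l\le L-2).$$

Summing these inequalities and using $\omega_{G_0}\le1$ gives $\gamma_m\le1/L+6m^{-1/4}$.

*Step 4: A hard prior.* Draw $y\in\{0,1\}^N$ uniformly. For $i\in[N]$, let $v_i^0\in V_0$ specify the bit $y_i$ at coordinate $i$.

Suppose that $v_1^l,\dots,v_N^l$ are pairwise compatible, and let $z$ be a common completion. Draw all $f_{pq}$ independently and uniformly, and set $g_{pq}=f_{pq}+z_pz_q$. Lift each $v_i^l$ with the corresponding tags. By (11), the resulting elements $v_i^{l+1}$ are pairwise compatible.

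Let $P$ be uniform on $v_1^{L-1},\dots,v_N^{L-1}$. Then $T(P)=0$.

Fix $S\subset[N]$. We claim that $(v_i^l)_{i\in S}$ is independent of $(y_j)_{j\notin S}$ at every level $l$. This is clear for $l=0$.

For the induction step, put $D=\bigcup_{i\in S}D(v_i^l)$. The elements indexed by $S$ receive $f_{pq}$ for $p\in D$ and $g_{pq}$ for $q\in D$. Condition on all choices up to level $l$. The tags are independent across pairs $(p,q)$. If only one tag of a pair is received, it is a uniform bit. If both are received, they are uniform subject to having sum $z_pz_q$, and this product is determined by $(v_i^l)_{i\in S}$. The conditional distribution of the received tags therefore depends only on $(v_i^l)_{i\in S}$, which proves the claim.

Now run any rule on $n$ samples from $P$, and condition on the sampled indices. For an unsampled index $j$, the output $\hat x$ is independent of $y_j$. At every level, $\hat x^{(l)}$ can complete $v_j^l$ only if its $j$-th bit equals $y_j$. This has probability $1/2$. At least $N-n$ indices are unsampled, so $\mathcal E_n\ge(1-n/N)/2$. □

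**Proof of Corollary 3.** We may assume $\psi\ge1$. Put $N(d,L)=\lfloor d^{2^{1-L}}/5\rfloor$. For large $d$, let $L(d)$ be the largest integer $L\in[2,d]$ with $N(d,L)\ge2\psi(d)$. Since $\psi(d)=d^{o(1)}$, this integer exists and tends to infinity.

Use the problem of Theorem 3 with parameters $L(d)$ and $N(d,L(d))$, and use a trivial problem for small $d$. For large $d$, we have $\mathcal E_n\ge1/4$ whenever $n\le\psi(d)$.

Fix $L_0$. All but finitely many members of the family satisfy $\gamma_m\le1/L_0+6m^{-1/4}$. Each remaining member satisfies $\gamma_m\le\sqrt{|\Xi|/m}$, because $T$ is Lipschitz in total variation. Hence $\limsup_m\sup_d\gamma_m\le1/L_0$. Letting $L_0\to\infty$ completes the proof. □
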